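# Mirrored Pairs and a Short Proof of the Diagonal Minimax Law for Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wasserstein distance; minimax lower bound; moment matching; finite differences; plug-in estimator.

## Abstract

We consider estimation of $W_p(P,Q)$ from $N$ observations of each of two unknown probability measures on $[0,1]^d$, over the local class where $W_p(P,Q)\le A(N\log N)^{-1/d}$. The main theorem of [1] states that, for $d>2p$ and a suitable $A=A(d,p)$, the minimax absolute and squared risks on this class have orders $(N\log N)^{-1/d}$ and $(N\log N)^{-2/d}$, while the empirical plug-in estimator has worst-case squared risk at least of order $N^{-2/d}$.

We give a short, self-contained proof, with explicit constants, for every $d\ge1$, $1\le p<\infty$, fixed $A>0$ and $N\ge2$. The lower bound uses two measures that are mirror images of each other on pairs of adjacent grid points. Their transport cost is explicit, and the statistical step needs only an alternating binomial identity and Cauchy's estimate. No earlier minimax lower bound is used.

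## Contents

1. Introduction
2. An exact reduction on mirrored pairs
3. A bias bound on the mirrored family
4. The minimax law near the diagonal
5. What does the argument leave open?

## 1 Introduction

Write $\mathcal P_d$ for the Borel probability measures on $[0,1]^d$, and $\Pi(P,Q)$ for the couplings of $P,Q\in\mathcal P_d$. For $1\le p<\infty$, set

$$W_p(P,Q):=\Big(\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|_2^p\,d\pi(x,y)\Big)^{1/p}.$$

The data are independent observations $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$, with empirical measures $P_N,Q_N$. An estimator is a real measurable function of the data. For $N\ge2$ and $A>0$, put

$$\eta_N:=(N\log N)^{-1/d},\qquad \mathcal L_{A,N}:=\{(P,Q)\in\mathcal P_d^2:\ W_p(P,Q)\le A\eta_N\}.$$

Niles-Weed and Rigollet [10, Theorem 11] showed that the minimax absolute risk over all of $\mathcal P_d^2$ is at least of order $\eta_N$ when $d>2p$. The manuscript [1] observes that their hard instances can be taken in $\mathcal L_{A_0,N}$ for some $A_0(d,p)$. It adds a matching local upper bound and a lower bound for the plug-in estimator. Its main theorem [1, Corollaries 9.4 and 9.6] is contained in the following statement, whose quantitative form is given in Theorems 4.1 and 4.3.

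**Theorem (Main theorem).** *Fix $d\ge1$, $1\le p<\infty$ and $A>0$. With $N\ge2$ observations from each of the two unknown measures,*

$$\inf_{\widehat W}\sup_{(P,Q)\in\mathcal L_{A,N}}\mathbb E|\widehat W-W_p(P,Q)|\asymp_{A,p}(N\log N)^{-1/d},$$

$$\inf_{\widehat W}\sup_{(P,Q)\in\mathcal L_{A,N}}\mathbb E\big(\widehat W-W_p(P,Q)\big)^2\asymp_{A,p}(N\log N)^{-2/d}.$$

*The worst-case squared risk of $W_p(P_N,Q_N)$ on $\mathcal L_{A,N}$ is at least $N^{-2/d}/64$.*

The constant estimator $0$ attains both upper bounds, and the plug-in bound takes a few lines. The substance is the minimax lower bound, for which [1] imports two results from [10].

- The first, [10, Proposition 9], compares $W_p$ with total variation after a random assignment of symbols to points. It rests on a multiscale transport estimate, involves the $\chi^2$-divergence, and requires $d>2p$.
- The second, [10, Proposition 10], is a large-alphabet testing bound. To compensate for the inexact comparison, it must hold under a $\chi^2$ constraint and separate two total variation distances by a large factor.

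Manole and Niles-Weed [9] build on these techniques, and Kato and Wang [4] use a similar reduction to testing. Other arguments give weaker logarithmic factors. Liang [8] obtains $N^{-1/d}\log\log N/\log N$ for $W_1$ when $d\ge2$. Leung, Okada and Wong [7, Section 3.1] use pairs of points of equal total mass and obtain $N^{-s/d}(\log N)^{s/d-1}$ for $W_p^p$, where $s=p\wedge2$ and $d>2s$.

The proof below reaches the sharp local rate through two simplifications.

First, we let the pairs have unequal masses and take $Q$ to be the mirror image of $P$ within each pair. No mass then needs to leave its pair, however uneven the weights are. An exact identity replaces the random assignment and the multiscale estimate. The $\chi^2$ constraint, the large separation factor and the condition $d>2p$ all disappear.

Second, we bound the bias of an estimator directly, after multiplying it by the normalizing constant of the weights. This makes the target additive over pairs. The usual route to large-alphabet lower bounds, as in [3, 14], passes through best polynomial approximation, Poissonization, and concentration of the total mass and of the functional. None of these steps is needed here.

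Several ingredients come from earlier work. Exact paired identities with equal pair masses appear in [1, Proposition 3.2] and [7], and a related isometric embedding of $\ell_1^n$ for $p=1$ appears in [5]. The alphabet size $N\log N$ goes back to Valiant and Valiant [13], and moment-matching priors to [6, 2, 14]. Our signed measure is a variant of Špalek's dual polynomial for OR [12], which extends ideas of Buhrman and Szegedy and is supported on the squares and one extra node. Changing the prior one coordinate at a time at fixed sample size is done in [8], and comparing prior means without concentration is done in [7]. Complex-analytic estimates are used for related functionals in [11]. Every step is proved below, and none of these papers is needed to check it.

### Structure of the paper

(1) Section 2 defines the mirrored family and computes its transport cost.

(2) Section 3 shows that, with a suitable number of pairs of order $N\log N$, the normalized cost cannot be estimated with small bias.

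(3) Section 4 deduces the main theorem.

(4) Section 5 describes the limits of the argument.

## 2 An exact reduction on mirrored pairs

Throughout this section, $M\ge1$ is an integer and

$$0<h\le\tfrac14M^{-1/d}.\tag{2.1}$$

Let $k:=\lceil M^{1/d}\rceil\le2M^{1/d}$. Choose distinct points $u_1,\dots,u_M$ in $2h\{0,\dots,k-1\}^d$, and put $v_j:=u_j+he_1$. These are $2M$ distinct points of $h\mathbb Z^d$, so their mutual distances are at least $h$. They lie in $[0,1]^d$ because $2kh\le1$.

For $\theta\in[0,\infty)^M$, define

$$Z(\theta):=\sum_{j=1}^M(1+\theta_j),\qquad D(\theta):=\sum_{j=1}^M|\theta_j-1|,\qquad T(\theta):=\frac{D(\theta)}{Z(\theta)}\in[0,1],$$

and the probability measures

$$P_\theta:=\frac1{Z(\theta)}\sum_{j=1}^M(\theta_j\delta_{u_j}+\delta_{v_j}),\qquad Q_\theta:=\frac1{Z(\theta)}\sum_{j=1}^M(\delta_{u_j}+\theta_j\delta_{v_j}).$$

We write $\mathbb E_\theta$ for expectation under $P_\theta^{\otimes N}\otimes Q_\theta^{\otimes N}$.

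**Proposition 2.1 (Cost of the mirrored family).** *For every $\theta\in[0,\infty)^M$ and $1\le p<\infty$,*

$$W_p(P_\theta,Q_\theta)^p=h^p\,T(\theta).$$

*Proof.* Moving mass $|\theta_j-1|/Z(\theta)$ between $u_j$ and $v_j$, for each $j$, turns $P_\theta$ into $Q_\theta$ at cost $h^pT(\theta)$. Conversely, every coupling moves mass at least $\mathrm{TV}(P_\theta,Q_\theta)=T(\theta)$, and all mass that moves travels at least $h$. □

## 3 A bias bound on the mirrored family

Throughout this section, $N\ge2$ and

$$L:=\lceil30\log N\rceil,\qquad M:=400NL,\qquad\Theta:=[0,4L^2]^M.\tag{3.1}$$

The spacing $h$ is any number satisfying (2.1). Since $1/2\le\log N\le N/e$, we have

$$L\le12N,\qquad M\le12800\,N\log N.\tag{3.2}$$

In each coordinate, $D$ has a corner at $1$, whereas $Z$ times the mean of a bounded statistic is very close to a polynomial of degree $L+1$. We first construct a signed measure that detects the corner and annihilates such polynomials.

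### 3.1 An explicit signed measure

**Lemma 3.1 (Detecting the corner).** *There is a finitely supported signed measure $\sigma$ on $[0,4L^2]$ such that*

(i) *$\int f\,d\sigma=0$ for every polynomial $f$ of degree at most $L+1$;*

(ii) *$\int|t-1|\,d\sigma(t)=1$;*

(iii) *$\int(1+t)\,d|\sigma|(t)\le14$.*

*Proof.* Given a function $f$, let $\ell_f$ be the affine function that agrees with it at $1$ and $2$. For $t\notin\{1,2\}$, put

$$Rf(t):=\frac{f(t)-\ell_f(t)}{(t-1)(t-2)}=\frac{f(t)}{(t-1)(t-2)}+\frac{f(1)}{t-1}-\frac{f(2)}{t-2}.$$

Define $\sigma$ by

$$\int f\,d\sigma:=\sum_{k=-L}^Lw_k\,Rf(4k^2),\qquad w_k:=(-1)^k\binom{2L}{L+k}\Big/\binom{2L}{L}.$$

Note that $w_0=1$ and $|w_k|\le1$.

(i) Here $Rf$ is a polynomial of degree at most $L-1$, so $k\mapsto Rf(4k^2)$ is a polynomial of degree less than $2L$. The defining sum is a multiple of its $2L$-th finite difference, which is zero.

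(ii) For $f(t)=|t-1|$ we have $\ell_f(t)=t-1$. Hence $Rf(0)=1$, and $Rf(4k^2)=0$ for $k\ne0$.

(iii) Suppose that $|f(t)|\le1+t$ for $t\ge0$. Then $|Rf(0)|\le\frac12+2+\frac32=4$, and for $t\ge4$,

$$|Rf(t)|\le\frac{1+t}{(t-1)(t-2)}+\frac2{t-1}+\frac3{t-2}=\frac6{t-2}\le\frac{12}t.$$

Therefore $|\int f\,d\sigma|\le4+2\sum_{k\ge1}3/k^2=4+\pi^2<14$. Now take $f(t)=(1+t)\operatorname{sign}\sigma(\{t\})$. □

### 3.2 The mean of a statistic is almost polynomial in each coordinate

**Lemma 3.2 (One-coordinate estimate).** *Let $\widehat T$ be a statistic with values in $[0,1]$, and set $G(\theta):=Z(\theta)\,\mathbb E_\theta\widehat T$. Fix $j$ and values $\theta_i\in[0,4L^2]$ for $i\ne j$. Let $g(t)$ be the value of $G$ when $\theta_j=t$. Then*

$$\Big|\int g\,d\sigma\Big|\le\frac12.$$

*Proof.* Write $Z(\theta)=S+t$, where $S:=M+\sum_{i\ne j}\theta_i$ satisfies $M\le S\le5L^2M$. Before normalization, each of $P_\theta$ and $Q_\theta$ has one distinguished atom of weight $t$, and its other atoms have fixed weights with sum $S$. Group the possible outcomes by the number $k$ of observations, out of $2N$, that fall on the distinguished atom of their own law. This gives

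$$g(t)=(S+t)^{1-2N}\sum_{k=0}^{2N}\tau_k\binom{2N}kt^kS^{2N-k},$$

where each $\tau_k\in[0,1]$ is a weighted average of values of $\widehat T$ and does not depend on $t$. Thus $g$ extends holomorphically to $|z|<S$.

Put $\rho:=16L^2$. By (3.2), $\rho\le192NL\le M/2$, so $S-\rho\ge M/2$. On the circle $|z|=\rho$,

$$|g(z)|\le\frac{(S+\rho)^{2N}}{(S-\rho)^{2N-1}}\le S\Big(1+\frac{4\rho}M\Big)^{2N}\le Se^{8N\rho/M}=Se^{0.32L}.$$

By Cauchy's estimate, the $k$-th Taylor coefficient of $g$ at $0$ has modulus at most $Se^{0.32L}\rho^{-k}$. On $[0,4L^2]=[0,\rho/4]$, the function $g$ therefore differs from its Taylor polynomial of degree $L+1$ by at most

$$Se^{0.32L}\sum_{k\ge L+2}4^{-k}=\frac S{12}\,e^{0.32L}4^{-L}\le\frac S{12}\,e^{-L},$$

since $\log4>1.32$. By Lemma 3.1, $\sigma$ annihilates this polynomial and $|\sigma|$ has mass at most $14$. Finally, $S\le2000NL^3\le2000\cdot12^3N^4$ and $e^{-L}\le N^{-30}$, so

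$$\Big|\int g\,d\sigma\Big|\le\frac{14}{12}\cdot2000\cdot12^3\,N^{-26}\le\frac{4\,032\,000}{2^{26}}<\frac12.\qquad\square$$

### 3.3 Summing over the coordinates

**Proposition 3.3 (Unavoidable bias).** *With the parameters (3.1), every statistic $\widehat T$ with values in $[0,1]$ satisfies*

$$\varepsilon:=\sup_{\theta\in\Theta}\big|\mathbb E_\theta\widehat T-T(\theta)\big|\ge\frac1{28}.$$

*Proof.* By Lemma 3.1(i) and (ii), $\sigma$ has total mass zero and is nonzero. Hence there are $b>0$ and probability measures $\mu_\pm$ with $\sigma=b(\mu_+-\mu_-)$ and $|\sigma|=b(\mu_++\mu_-)$. Consider the finitely supported signed measure on $\Theta$ given by

$$\Sigma:=\frac bM\big(\mu_+^{\otimes M}-\mu_-^{\otimes M}\big)=\frac1M\sum_{j=1}^M\mu_+^{\otimes(j-1)}\otimes\sigma\otimes\mu_-^{\otimes(M-j)}.$$

The two expressions agree by telescoping.

Let $G$ be as in Lemma 3.2, so that $|D-G|\le\varepsilon Z$ on $\Theta$. Since $D$ and $Z$ are sums over coordinates, the first expression for $\Sigma$ gives

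$$\int D\,d\Sigma=\int|t-1|\,d\sigma=1,\qquad\int Z\,d|\Sigma|\le\int(1+t)\,d|\sigma|\le14.$$

The second expression and Lemma 3.2 give $|\int G\,d\Sigma|\le1/2$. Consequently,

$$1=\int G\,d\Sigma+\int(D-G)\,d\Sigma\le\frac12+14\varepsilon.\qquad\square$$

## 4 The minimax law near the diagonal

### 4.1 Matching upper and lower bounds

**Theorem 4.1 (Local minimax law).** *Let $d\ge1$, $1\le p<\infty$, $A>0$ and $N\ge2$, and put $a:=\min\{A,10^{-5}\}$. For $q\in\{1,2\}$,*

$$\Big(\frac{a\,\eta_N}{28p}\Big)^q\le\inf_{\widehat W}\sup_{(P,Q)\in\mathcal L_{A,N}}\mathbb E|\widehat W-W_p(P,Q)|^q\le(A\eta_N)^q.$$

*Proof.* For the upper bound, take $\widehat W=0$.

For the lower bound, use the parameters (3.1) and the spacing $h:=a\eta_N$. Condition (2.1) holds, because (3.2) gives

$$\tfrac14M^{-1/d}\ge\eta_N/51200\ge h.$$

By Proposition 2.1, $W_p(P_\theta,Q_\theta)\le h\le A\eta_N$, so the whole mirrored family lies in $\mathcal L_{A,N}$.

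Given an estimator $\widehat W$, clip $\widehat W/h$ to $[0,1]$ and let $\widehat T$ be the $p$-th power of the result. Clipping is $1$-Lipschitz, and $x\mapsto x^p$ is $p$-Lipschitz on $[0,1]$. Proposition 2.1 therefore yields

$$|\widehat T-T(\theta)|\le\frac ph\,|\widehat W-W_p(P_\theta,Q_\theta)|.\tag{4.1}$$

Taking expectations and applying Proposition 3.3, we obtain

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat W-W_p(P_\theta,Q_\theta)|\ge\frac h{28p}.$$

This is the case $q=1$. Jensen's inequality gives $q=2$. □

**Remark 4.2.** The lower bound in probability stated in [1, Theorem 9.3] also follows. A random variable $V\in[0,1]$ satisfies $\mathbb EV\le\frac1{56}+\mathbb P(V\ge\frac1{56})$. Apply this to $V=|\widehat T-T(\theta)|$. Proposition 3.3 and (4.1) then show that every estimator satisfies

$$\sup_{(P,Q)\in\mathcal L_{A,N}}\mathbb P\Big(|\widehat W-W_p(P,Q)|\ge\frac{a\,\eta_N}{56p}\Big)\ge\frac1{56}.$$

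### 4.2 The plug-in estimator misses the local rate

**Theorem 4.3 (Plug-in lower bound).** *Let $d\ge1$, $1\le p<\infty$, $A>0$ and $N\ge2$. For $q\in\{1,2\}$,*

$$\sup_{(P,Q)\in\mathcal L_{A,N}}\mathbb E|W_p(P_N,Q_N)-W_p(P,Q)|^q\ge\Big(\frac{N^{-1/d}}8\Big)^q.$$

*Proof.* As in [1, Theorem 9.5], let $P=Q$ be uniform on $2N$ separated points. We use the points of Section 2 with $M=N$ and $h=\frac14N^{-1/d}$. Then $W_p(P,Q)=0$, so $(P,Q)\in\mathcal L_{A,N}$.

Let $F$ be the fraction of indices $i$ with $X_i\notin\{Y_1,\dots,Y_N\}$. The second sample occupies at most half of the points, so $\mathbb EF\ge1/2$ by independence. Every coupling of $P_N$ and $Q_N$ moves mass at least $F$ over a distance at least $h$. Hence

$$W_p(P_N,Q_N)\ge hF^{1/p}\ge hF.$$

Taking expectations gives $q=1$, and Jensen's inequality gives $q=2$. □

Theorems 4.1 and 4.3 together prove the main theorem.

## 5 What does the argument leave open?

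**Discussion 5.1 (The upper bound is only local).** The radius of $\mathcal L_{A,N}$ has the same order as the minimax absolute risk. Theorem 4.1 thus says that, in the worst case over this class, the data improve on the guess $0$ by at most a constant factor. Its lower bound passes to $\mathcal P_d^2$ and recovers the two-sample bound of [10] on the cube. It does not decide whether the rate $\eta_N$ is attainable on $\mathcal P_d^2$ when $d>2p$.

The upper bound in [1] uses a dyadic-tree estimator and the comparison in [1, Proposition 7.2]. That comparison bounds the tree distance by the Euclidean distance on the level-$J$ grid, and it fails for $J\ge2$. Adjacent centers on opposite sides of $\{x_1=1/2\}$ have tree distance $1/2$ and Euclidean distance $2^{-J}$. Taking $\widehat W=0$ avoids this step and confirms the stated upper bound.

**Discussion 5.2 (Both measures vary).** The mirrored family uses the fact that both $P$ and $Q$ are unknown, as they are in the main theorem of [1]. In the construction of [10] the second measure is fixed, so for $d>2p$ that argument also covers the different problem in which $Q$ is known. We make no claim about that problem.
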